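# WORST-CASE ENSEMBLE SIZE IN BOOSTED CURRICULUM REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted curriculum reinforcement learning (BCRL) retains one regressor per task, and its authors leave open how to counteract this growth. We ask how many regressors must be retained to represent the normalized optimal action-values of all tasks to $L_2$ accuracy $\varepsilon$. We work in finite MDPs, without sampling error, with regressors of relative error $\lambda<1$. For every curriculum, we prove a lower bound given by the log-volume of an enclosing ellipsoid. It holds for a worst-case regressor class, after duplicating states. For $\lambda\ge1/2$, an online method that reweights old regressors attains the bound up to a constant factor at accuracy $2\varepsilon$. We then consider curricula that vary a fixed number $d$ of probabilities in the environment, with effective horizon $H\ge2$ and $\lambda\ge1/2$. For small $\varepsilon$, the unweighted sums of BCRL need $\Theta(H^{d/2}\varepsilon^{-d}/(1-\lambda))$ regressors in the worst case. Reweighting reduces this to $\Theta(H^{d/2}\varepsilon^{-2d/3}/(1-\lambda))$, and no linear ensemble does better. For policy evaluation, the optimal dependence on $\varepsilon$ is $\log^{d+1}(1/\varepsilon)$.

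## 1 INTRODUCTION

Value-based reinforcement learning (RL) needs an approximator rich enough for the action-values it will meet, which are rarely known in advance. Boosting postpones this choice by adding simple regressors as learning proceeds (Tosatto et al., 2017). The price is an ensemble that has to be stored and evaluated.

Klink et al. (2022) apply this idea to a sequence of tasks. Their method, BCRL, fits one residual per task and represents each action-value function by the sum of the residuals so far. They assume that the regressor has relative error $\lambda$ on every target. Their Corollary 1 shows that, for small $\lambda$ and a contractive Bellman operator, each residual shrinks the inherited error by a constant factor. Along a path of bounded length, $m$ regressors therefore give an error of order $1/m$. Finer curricula are more accurate, but they produce larger agents, and the paper closes by asking how to limit this growth.

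In this paper, we determine how far the trade-off between size and accuracy can be improved under the same assumption on the regressor. We associate with each curriculum a number $R(\varepsilon)$: the log-volume, relative to the $\varepsilon$-ball, of the smallest centered ellipsoid containing that ball and all optimal action-value functions. After duplicating states, there is a regressor class for which every $\varepsilon$-accurate linear ensemble has at least $R(\varepsilon)/\log(1/\lambda)$ members, even if it is chosen in hindsight. For $\lambda\ge1/2$, an online algorithm reaches accuracy $2\varepsilon$ with at most 23 times as many, for every class. We then find the worst-case order of $R(\varepsilon)$ for curricula that tune $d$ probabilities, such as the chance of slipping or of a gust of wind. For $d=1$ and fixed $\lambda$ and $H$, the order $1/m$ is the best possible for sums of residuals. Task-dependent weights improve it to $m^{-3/2}$ and no further.

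## 2 RELATED WORK

Boosted action-value estimation was studied by Abel et al. (2016) and Tosatto et al. (2017). Parr et al. (2007) use fitted Bellman residuals as features whose weights are refitted. These works do not bound ensemble size along a curriculum. Greedy methods that share weak learners among several targets appear in Lutoborski & Temlyakov (2003) and Bairaktari et al. (2022).

Our algorithm follows the lifelong learning scheme of Balcan et al. (2015), which adds a feature only when the existing ones fail. The closest analysis is that of Cao et al. (2022), who use ellipsoid volumes to bound the number of features by $O(k\log(\log k/\varepsilon))$ when all targets lie in a $k$-dimensional subspace. Determinant arguments also underlie the analysis of reduced bases (DeVore et al., 2013). Our upper bound adapts these ideas. It needs no subspace assumption, and it comes with a lower bound on the number of weak regressors for each curriculum. The quantity $R$ is a Gaussian rate-distortion function with individual distortion constraints (Xiao & Luo, 2005), and the lower bound uses a random coding argument with the sphere coverings of Wyner (1967).

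The exponent $3/(2d)$ is known for the linear widths of ReLU ridge functions (Siegel & Xu, 2024). Our hard instance embeds such functions in an MDP and estimates their Gram matrix in the manner of Narcowich & Ward (1991). Our matching upper bound uses the parametrization of Minty (1962), much as Dudley (1974) does for convex bodies. To our knowledge, neither the lower bound for arbitrary curricula nor the joint dependence on horizon, accuracy and $\lambda$ was previously known.

## 3 PRELIMINARIES

### 3.1 DEFINITIONS AND NOTATION

A curriculum is a finite sequence of MDPs with common finite spaces $\mathcal S,\mathcal A$ and discount $\gamma$. Let $H=1/(1-\gamma)$. Rewards are bounded by $1-\gamma$ in absolute value, so the optimal action-values satisfy $|Q_t^*|\le1$. Norms, inner products and distances of functions refer to $L_2(\mu)$, where $\mu$ has full support on $\mathcal S\times\mathcal A$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $M|_E$ for the operator $\Pi_EM$ restricted to a subspace $E$.

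*Padding* a curriculum replaces every task by several disjoint copies of itself and divides $\mu$ evenly among them. Functions are extended by repetition, which preserves inner products.

### 3.2 WEAK REGRESSORS AND ENSEMBLES

A class $\mathcal F$ is *$\lambda$-weak* if there is a map $S:L_2(\mu)\to\mathcal F$ with $\|y-Sy\|\le\lambda\|y\|$ for all $y$. This is the assumption of Theorem 2 of Klink et al. (2022). As in the proof of that theorem, regressors are not truncated. Fitting $k$ successive residuals gives a sum $g$ of $k$ members of $\mathcal F$ with

$$\|y-g\|\le\lambda^k\|y\|.\tag{1}$$

**Definition 1.** *A sequence $f_1,\dots,f_m\in\mathcal F$ is an $\varepsilon$-accurate* weighted ensemble *if every $Q_t^*$ is within $\varepsilon$ of its span. It is an $\varepsilon$-accurate* cumulative ensemble *if every $Q_t^*$ is within $\varepsilon$ of a partial sum $f_1+\dots+f_i$, $0\le i\le m$.*

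BCRL builds cumulative ensembles, also when tasks are repeated to obtain several residuals each.

## 4 CURRICULUM REINFORCEMENT LEARNING WITH REWEIGHTED RESIDUALS

### 4.1 THE LOG-VOLUME OF A CURRICULUM

Define

$$R(\varepsilon)=\min\Big\{-\tfrac12\log\det M:\ 0\prec M\preceq I,\ \ \langle Q_t^*,MQ_t^*\rangle\le\varepsilon^2\ \text{for all }t\Big\}.\tag{2}$$

The constraints say that the ellipsoid $\{f:\langle f,Mf\rangle\le\varepsilon^2\}$ contains the $\varepsilon$-ball and every $Q_t^*$. The next lemma gives the tools for estimating $R$.

**Lemma 1.** *(i) $R(\varepsilon)$ depends only on $\varepsilon$ and the Gram matrix of the $Q_t^*$.*

*(ii) If $J$ of the $Q_t^*$ have Gram matrix $G\succeq\sigma^2I$, then $R(\varepsilon)\ge J\log(\sigma/\varepsilon)$.*

*(iii) Let $\varepsilon\le1$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. If subspaces $W_1\subseteq\dots\subseteq W_J$ satisfy $\operatorname{dist}(Q_t^*,W_j)\le2^{-j}$ for all $t,j$, then $R(\varepsilon)\le2\sum_j\dim W_j$.*

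### 4.2 REWEIGHTED BOOSTED CURRICULUM REINFORCEMENT LEARNING

Algorithm 1 first tries to express a new task through the residuals it already has. It stores another residual only when this fails.

---

**Algorithm 1:** Reweighted BCRL

**Input:** $\varepsilon>0$ and $\eta\in(0,1/8]$. Set $V=\{0\}$ and $k=\lceil\log(1/\eta)/\log(1/\lambda)\rceil$.

For each task $t$:

1. Obtain a temporary estimate $\tilde Q_t$ with $\|\tilde Q_t-Q_t^*\|\le\eta\varepsilon$.
2. While $y=\tilde Q_t-\Pi_V\tilde Q_t$ has $\|y\|>(1+7\eta)\varepsilon$: fit $g$ to $y$ as in (1), retain its $k$ regressors, and set $V\leftarrow V+\mathbb Rg$.
3. Represent task $t$ by $\Pi_V\tilde Q_t$ and discard $\tilde Q_t$.

---

**Remarks.** Given the exact Bellman operator, step 1 is possible for every $\lambda<1$. By (1), each backup of value iteration can be fitted to any accuracy, also in the supremum norm because the space is finite.

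We count retained regressors only, as BCRL also discards its intermediate fits. We make no claim about training time, temporary memory or samples. An agent could instead forget each task and start afresh. Our lower bounds then apply to the total number of distinct regressors it deploys.

## 5 THEORETICAL ANALYSIS

We first treat arbitrary curricula and then a parametric family. All proofs are in Appendix A.

### 5.1 ENSEMBLE SIZE FOR ARBITRARY CURRICULA

The lower bound rests on a class in which each regressor reduces a determinant by essentially no more than a factor $\lambda^2$, however many tasks share it.

**Lemma 2.** *Let $E\ne\{0\}$ be a subspace of $L_2(\mu)$, let $\lambda,\kappa\in(0,1)$, and let $m_0\ge0$ be an integer. After sufficient padding, there is a $\lambda$-weak class $\mathcal F$ such that the span $V$ of any $m\le m_0$ members satisfies*

$$\det\big(\Pi_{V^\perp}|_E\big)\ge\kappa\lambda^{2m}.$$

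*The class is a finite union of lines, and $S$ is least-squares regression.*

**Theorem 1.** *For every curriculum, $\varepsilon>0$ and $\lambda\in(0,1)$, after sufficient padding there is a $\lambda$-weak class for which every $\varepsilon$-accurate weighted ensemble has size*

$$m\ge\frac{R(\varepsilon)}{\log(1/\lambda)}.$$

This bound concerns representation, so it holds however the regressors are trained.

**Theorem 2.** *For every curriculum and every $\lambda$-weak class with $\lambda\in(0,1)$, Algorithm 1 has error at most $(1+8\eta)\varepsilon$ on every task. The number of regressors it retains is at most*

$$\frac{R(\varepsilon)}{\eta}\left\lceil\frac{\log(1/\eta)}{\log(1/\lambda)}\right\rceil.$$

For $\eta=1/8$ and $\lambda\ge1/2$, this gives accuracy $2\varepsilon$ with at most $23R(\varepsilon)/\log(1/\lambda)$ regressors. The bound does not depend on the order of the tasks, and it also holds when they are generated adaptively.

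Linear growth cannot always be avoided. If the $Q_t^*$ of $n$ tasks are orthogonal and have norm at least $2\varepsilon$, Lemma 1 gives $R(\varepsilon)\ge n\log2$. We next consider tasks that are related.

### 5.2 SHARP RATES FOR PARAMETRIC CURRICULA

A *$d$-parameter family* is specified by arbitrary base MDPs $(P_\xi,r_\xi)$, $\xi\in\{0,1\}^d$. In task $\tau\in[0,1]^d$, independent switches $\xi_i\sim\mathrm{Bernoulli}(\tau_i)$ are drawn at every step, so that $P_\tau=\mathbb EP_\xi$ and $r_\tau=\mathbb Er_\xi$. For $d=1$, this is linear interpolation between two MDPs.

From now on, $\gamma\ge1/2$, and $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

**Theorem 3.** *Let $\gamma,\lambda\in[1/2,1)$ and $0<\varepsilon\le c$. Consider the smallest size of an $\varepsilon$-accurate ensemble, in the worst case over finite $d$-parameter families, curricula within them, distributions $\mu$ and $\lambda$-weak classes. Up to factors depending only on $d$, it equals:*

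| | Ensemble | MDPs | Size |
|---|---|---|---|
| (a) | cumulative | arbitrary | $H^{d/2}\,\varepsilon^{-d}/(1-\lambda)$ |
| (b) | weighted | arbitrary | $H^{d/2}\,\varepsilon^{-2d/3}/(1-\lambda)$ |
| (c) | weighted | one action | $H^{d/2}\log^{d+1}(1/\varepsilon)/(1-\lambda)$ |

*Algorithm 1 attains (b) and (c) for any number and order of tasks. The lower bounds in (a) and (b) hold on a common instance with two actions.*

Parts (a) and (b) give a polynomial separation between BCRL and its reweighted version. Part (c) shows that the remaining polynomial cost comes from maximizing over actions. Their upper bounds rest on the following lemma.

**Lemma 3.** *For every $d$-parameter family and $\delta\in(0,1]$, some subspace of dimension at most $CH^{d/2}\delta^{-2d/3}$ is within $\delta$ of every $Q_\tau^*$. With one action, there are nested subspaces $W_j$, $j\ge1$, of dimension at most $CH^{d/2}j^d$ within $2^{-j}$ of every $Q_\tau^*$.*

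Unlike Corollary 1 of Klink et al. (2022), we do not assume that the Bellman operator has Lipschitz constant $L<1$ in $L_2(\mu)$. Indeed, no two-action instance can satisfy this for $\gamma\ge1/\sqrt2$. Comparing zero with the indicator of a least likely action in each state shows that $L\ge\gamma\sqrt{|\mathcal A|}$.

## 6 HARD CURRICULA

This section describes the instances behind Theorem 3. Let $K=\lfloor\sqrt H\rfloor$. Both instances use a *counter*, which adds up the switches for $h$ steps without reward. It then enters an absorbing state that records the totals $B_i\sim\mathrm{Bin}(h,\tau_i)$. A *payoff* $z\in[-1,1]$ means that this state gives reward $(1-\gamma)z$ forever.

In both instances, $\mu$ places half of its mass on a set of root states, and every other state remembers its root. We use that $\gamma^h\ge4^{-h/H}$.

### 6.1 CONTROL

Let $h=32dK^2$, and partition $[0,1]^d$ into $K^d$ equal cubes $w$ with centers $x^w$. A root is labeled by $\omega=(a_w,\theta_w)_w$, where $a_w\in[0,1]^d$ and $\theta_w\in[1/2,3/2]$. The proof selects finitely many roots.

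Both actions lead from a root to a binary decision tree of depth $\lceil\log_2(K^d+1)\rceil$, which gives no reward. One leaf is assigned to each cube. The other leaves are absorbing with zero reward. Leaf $w$ starts a counter, in which actions have no effect, with payoff

$$\frac12\Big(\mathbf 1\{B/h\in w\}+\frac1{8d}\sum_ia_{w,i}\mathbf 1\{B_i/h>x^w_i\}-\theta_w\Big).\tag{3}$$

The agent may thus bet that $\tau$ lies in a given cube. The point at which the bet becomes profitable creates a kink in $\tau\mapsto Q_\tau^*$, whose position depends on the root.

**Proposition 1.** *For any positive integers $N_1,N_2$, the roots and $\mu$ can be chosen so that this family contains both of the following:*

- *$(KN_1)^d$ tasks whose optimal action-values have Gram matrix at least $cN_1^{-3}I$;*
- *$(KN_2)^d$ tasks whose optimal action-values are at mutual distance at least $c/N_2$.*

### 6.2 POLICY EVALUATION

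With one action, each root starts a counter directly. We choose the payoffs so that the values of the roots are small multiples of products of Chebyshev polynomials in $\tau$.

**Proposition 2.** *For every integer $p\ge1$, some one-action family contains $(Kp)^d$ tasks whose action-values have Gram matrix at least $e^{-Cp}I$.*

## 7 CONCLUSION

We showed that a log-volume governs the worst-case number of weak regressors that a linear ensemble must retain along a curriculum. For $d$-parameter families, reweighting improves the exponent of $1/\varepsilon$ from $d$ to $2d/3$, and this is optimal. The lower bounds use large state spaces and a worst-case regressor class, so a class suited to the tasks may do better. Finite-sample versions and nonlinear combinations of regressors remain open.

## A PROOFS

### A.1 ARBITRARY CURRICULA

For $0\preceq M\preceq I$ and any subspace $E$, Fischer's inequality gives

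$$\det M\le\det(M|_E)\det(M|_{E^\perp})\le\det(M|_E).\tag{4}$$

*Proof of Lemma 1.* (i) Let $E$ be the span of the $Q_t^*$. Replacing $M$ by $M|_E\oplus I$ preserves feasibility and, by (4), does not decrease the determinant. So (2) is a problem on $E$ alone.

(ii) Let $E$ be the span of the $J$ functions, and let $M$ be feasible. The matrix $(\langle Q_s^*,MQ_t^*\rangle)_{s,t}$ of these functions has determinant $\det(M|_E)\det G\ge\sigma^{2J}\det M$. By Hadamard's inequality, this determinant is at most $\varepsilon^{2J}$.

(iii) Put $W_0=\{0\}$. Let $M$ be $8^{-(J-j+1)}I$ on $W_j\cap W_{j-1}^\perp$ and the identity on $W_J^\perp$. Then

$$\langle Q_t^*,MQ_t^*\rangle\le\sum_{j=1}^J8^{-(J-j+1)}4^{-(j-1)}+4^{-J}\le2\cdot4^{-J}\le\varepsilon^2,$$

and $-\frac12\log\det M=\frac{\log8}{2}\sum_j\dim W_j$. $\square$

*Proof of Lemma 2.* Let $D$ be the dimension of the padded space, and let $q=\dim E$. We use the theorem of Wyner (1967): for fixed $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^D$ can be covered by $(\sin\vartheta)^{-D}e^{o(D)}$ caps of angular radius $\vartheta$.

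Take $\sin\vartheta=\lambda$, apply a uniformly random orthogonal map to the centers, and let $\mathcal F$ be the union of the lines through them. Every outcome is $\lambda$-weak.

Fix $m$ linearly independent centers, where $1\le m\le m_0$. Their rotated span $V$ is distributed as the span of independent standard Gaussian vectors $z_1,\dots,z_m$. Write $V_i=\operatorname{span}(z_1,\dots,z_i)$. The identity $\det(I-A^\top A)=\det(I-AA^\top)$, followed by Gram–Schmidt, gives

$$X:=\det(\Pi_{V^\perp}|_E)=\det(\Pi_{E^\perp}|_V)=\prod_{i=1}^m\frac{\operatorname{dist}(z_i,E+V_{i-1})^2}{\operatorname{dist}(z_i,V_{i-1})^2}.$$

Given the earlier vectors, factor $i$ has law $\mathrm{Beta}(a_i,q/2)$ with $a_i=(D-q-i+1)/2$. Put $s=(D-q-m)/2$. Since $a_i-s\ge1/2$, the moment of order $-s$ of this factor is

$$\frac{\mathrm B(a_i-s,q/2)}{\mathrm B(a_i,q/2)}=O(D^{q/2}).$$

Markov's inequality now yields

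$$\Pr(X<\kappa\lambda^{2m})\le(\kappa\lambda^{2m})^s\,O(D^{qm/2})=\kappa^{D/2}\lambda^{mD}e^{o(D)}.$$

There are at most $\lambda^{-mD}e^{o(D)}$ choices of $m$ centers. The probability that any choice with $m\le m_0$ fails is therefore at most $\kappa^{D/2}e^{o(D)}$, which is below one for large $D$. Dependent choices reduce to a smaller $m$, and $m=0$ is trivial. $\square$

*Proof of Theorem 1.* Assume $R=R(\varepsilon)>0$. Let $m_0$ be the largest integer strictly below $R/\log(1/\lambda)$, and choose $\kappa<1$ with $\kappa\lambda^{2m_0}>e^{-2R}$. Apply Lemma 2 to the span $E$ of the $Q_t^*$. Padding leaves $R$ unchanged by Lemma 1(i).

Suppose that an $\varepsilon$-accurate ensemble of size $m\le m_0$ spans $V$. Then $M=\Pi_{V^\perp}|_E\oplus I$ is feasible in (2), because $\langle Q_t^*,MQ_t^*\rangle=\operatorname{dist}(Q_t^*,V)^2$. Hence

$$e^{-2R}\ge\det M\ge\kappa\lambda^{2m},\tag{5}$$

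which contradicts the choice of $\kappa$. $\square$

*Proof of Theorem 2.* The error bound follows from the stopping rule. To bound the size, let $M$ attain (2). Let $\operatorname{dist}_M$ denote distance in the norm $\|f\|_M=\langle f,Mf\rangle^{1/2}\le\|f\|$.

Consider a step that adds $g$ to $V$. We have $y\perp V$, $y-\tilde Q_t\in V$ and $\|g-y\|\le\eta\|y\|$. Therefore

$$\operatorname{dist}(g,V)\ge(1-\eta)\|y\|,$$

$$\operatorname{dist}_M(g,V)\le\|g-y\|+\|\tilde Q_t\|_M\le\eta\|y\|+(1+\eta)\varepsilon\le(1-2\eta)\|y\|.$$

The last inequality uses $\|y\|>(1+7\eta)\varepsilon$ and $1+\eta\le(1-3\eta)(1+7\eta)$. The ratio of the second distance to the first is thus at most $(1-2\eta)/(1-\eta)\le1-\eta$.

Suppose that $g_1,\dots,g_p$ have been added, with successive spans $V_i$. Dividing their Gram determinants in the two inner products and using (4), we obtain

$$e^{-2R(\varepsilon)}\le\det(M|_{V_p})=\prod_{i=1}^p\frac{\operatorname{dist}_M(g_i,V_{i-1})^2}{\operatorname{dist}(g_i,V_{i-1})^2}\le e^{-2\eta p}.$$

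So $p\le R(\varepsilon)/\eta$, every loop terminates, and each addition retains $k$ regressors. $\square$

### A.2 APPROXIMATION OF PARAMETRIC FAMILIES

*Proof of Lemma 3.* Use the classical variance-stabilizing coordinates $\tau_i=\sin^2u_i$, $u\in[0,\pi/2]^d$. For a fixed stationary policy and state-action pair,

$$Q^\pi_\tau=\sum_{k\ge1}(1-\gamma)\gamma^{k-1}b_k(u),\tag{6}$$

where $b_k$ is the expectation of a $[-1,1]$-valued function of the first $kd$ switches. This function does not depend on $\tau$.

**Derivatives.** We can write $b_k=\Psi^\top F\Psi$. Here $F$ is diagonal with entries in $[-1,1]$, and $\Psi$ is the tensor product of the vectors $(\cos u_i,\sin u_i)$, each taken $k$ times.

Move $u$ in a unit direction. The factors rotate at speeds $e_1,\dots,e_{kd}$ with $\sum e_a^2=k$, and each factor is orthogonal to its derivative. Hence

$$|\Psi'|^2=k,\qquad|\Psi''|^2=k^2+4\sum_{a<b}e_a^2e_b^2\le3k^2.$$

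It follows that $|b_k'|\le2\sqrt k$ and $|b_k''|\le6k$. The weights in (6) form a distribution with mean $H$. As a function of $v=\sqrt H\,u$, each $Q^\pi$ therefore has gradient norm at most 2 and Hessian norm at most 6. In particular, $Q^*_v=\max_\pi Q_v^\pi$ is pointwise 2-Lipschitz in $v$.

**Control.** For each $v$, fix an optimal policy, and let $G_v:\mathcal S\times\mathcal A\to\mathbb R^d$ be the gradient at $v$ of its action-values. For $\ell=|v'-v|$, the remainder

$$\rho(v,v')=Q_{v'}^*-Q_v^*-G_v\cdot(v'-v)$$

satisfies $|\rho|\le4\ell$ pointwise. It also satisfies $\rho\ge-3\ell^2$, because $Q^*_{v'}$ dominates the value of the fixed policy.

Let $z(v)=7v+\mathbb E_\mu G_v$. Adding the two remainders gives

$$\mathbb E_\mu[\rho(v,v')+3\ell^2]+\mathbb E_\mu[\rho(v',v)+3\ell^2]=(z(v')-z(v))\cdot(v'-v)-\ell^2.$$

Both integrands are nonnegative. With $\zeta=|z(v')-z(v)|$, this implies $\ell\le\zeta$, and then $\mathbb E_\mu|\rho(v,v')|\le\zeta^2+3\ell^2\le4\zeta^2$. Consequently,

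$$\|\rho(v,v')\|^2\le4\ell\cdot4\zeta^2\le16\zeta^3.$$

The range of $z$ lies in a cube of side $15\sqrt H$. Divide this cube into at most $CH^{d/2}\delta^{-2d/3}$ cells of diameter at most $(\delta/4)^{2/3}$. For every cell that meets the range, pick one $v$ with $z(v)$ in it. The functions $Q_v^*$ and the $d$ coordinates of $G_v$, over these $v$, span the required subspace.

**One action.** For complex $u_i$,

$$|\cos u_i|^2+|\sin u_i|^2=\cosh(2\operatorname{Im}u_i)\le e^{2(\operatorname{Im}u_i)^2}.\tag{7}$$

If $|\operatorname{Im}u|^2\le1/(4H)$, then $|b_k(u)|\le e^{k/(2H)}$. So (6) is analytic and bounded by $2e^{1/H}\le4$ on every polydisc with real center and radius $r=1/(2\sqrt{dH})$.

Cover $[0,\pi/2]^d$ by $CH^{d/2}$ cubes of side $r$. By Cauchy's estimates, the Taylor term with multi-index $\alpha$ at the center of a cube is at most $4\cdot2^{-|\alpha|}$ on that cube. Keeping degrees below $j+C$ in each variable leaves an error of at most $2^{-j}$. Let $W_j$ be spanned by the retained coefficients, viewed as functions on $\mathcal S\times\mathcal A$. $\square$

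### A.3 THE HARD CURRICULA

*Proof of Proposition 1.* Define

$$\alpha_w(\tau)=\Pr(B/h\in w),\qquad y_{w,i}(\tau)=\Pr(B_i/h>x_i^w),\qquad s_w=\alpha_w+\frac{a_w\cdot y_w}{8d}.$$

By (3), both optimal action-values at a root equal

$$\beta\max\Big\{0,\ \max_w\,(s_w(\tau)-\theta_w)\Big\}.$$

Here $2\beta$ is the discount accumulated before the payoff. At most $34dH$ steps precede the payoff, so $\beta\ge c$.

**Test tasks.** Fix $N\ge1$. Since $\operatorname{Var}(B_i/h)\le1/(4h)$, Chebyshev's inequality gives $y_{w,i}\le1/4$ at $\tau_i=x_i^w-h^{-1/2}$, and $y_{w,i}\ge3/4$ at $\tau_i=x_i^w+h^{-1/2}$. By continuity, for each $j\in\{1,\dots,N\}^d$ there is a task $\tau^{w,j}$ with

$$|\tau_i^{w,j}-x_i^w|\le h^{-1/2}\le\frac1{4K},\qquad y_{w,i}(\tau^{w,j})=\frac14+\frac{j_i}{2N}.$$

In this task, Chebyshev's inequality also gives $\Pr(B/h\notin w)\le4dK^2/h=1/8$. Hence $s_w\in[7/8,9/8]$, whereas $s_{w'}\le1/4<\theta_{w'}$ for $w'\ne w$. The root value is therefore $\beta Z_{w,j}$, where

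$$Z_{w,j}=\big(s_w(\tau^{w,j})-\theta_w\big)_+$$

depends on the root only through $(a_w,\theta_w)$. For now, draw all coordinates of $\omega$ independently and uniformly.

**Gram matrix.** Fix $w$ and drop it from the notation. Write $s_j(a)=s_w(\tau^{w,j})$, and let $Z(a,\theta)=\sum_jb_j(s_j(a)-\theta)_+$ for real coefficients $b_j$. Put $\Delta=1/(64dN)$. The second difference

$$Y(a,\theta)=Z(a,\theta+\Delta)-2Z(a,\theta)+Z(a,\theta-\Delta)=\sum_jb_j\big(\Delta-|\theta-s_j(a)|\big)_+$$

vanishes for $\theta\notin[3/4,5/4]$, and it is unchanged when a constant is subtracted from $Z$. The triangle inequality gives $\iint Y^2\,d\theta\,da\le16\operatorname{Var}Z$.

Consider frequencies $\zeta\in[\pi/(2\Delta),\pi/\Delta]$. The Fourier transform of $(\Delta-|\cdot|)_+$ is $4\sin^2(\zeta\Delta/2)/\zeta^2$, which is at least $4\Delta^2/\pi^2$ there. Moreover,

$$s_j(a)=\alpha_w(\tau^{w,j})+\frac{\sum_ia_i}{32d}+4\Delta\,a\cdot j.$$

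The first term only changes the phase of $b_j$, and the second is common to all $j$. Since $4\Delta\zeta\in[2\pi,4\pi]$, the cube $[0,1]^d$ contains a full period cube of side at least $1/2$ for the functions $e^{4\mathrm i\Delta\zeta a\cdot j}$. Their orthogonality on it gives

$$\int_{[0,1]^d}\Big|\sum_jb_je^{\mathrm i\zeta s_j(a)}\Big|^2da\ge2^{-d}|b|^2.$$

By Plancherel's theorem in $\theta$,

$$16\operatorname{Var}Z\ge\frac1{2\pi}\cdot\frac{\pi}{2\Delta}\cdot\frac{16\Delta^4}{\pi^4}\cdot2^{-d}|b|^2\ge cN^{-3}|b|^2.$$

Different cubes are independent, so their variances add. Thus

$$\mathbb E\Big(\sum_{w,j}b_{w,j}Z_{w,j}\Big)^2\ge cN^{-3}\sum_{w,j}b_{w,j}^2.\tag{8}$$

**Distances.** Let $j\ne j'$. On the event $\theta_w\le7/8$, which has probability $3/8$, we have $Z_{w,j}-Z_{w,j'}=s_j(a)-s_{j'}(a)$. The variance of this difference over $a$ is at least $(4\Delta)^2/12$.

Let $w\ne w'$. On the event $\{\theta_w\le3/4,\ \theta_{w'}\ge9/8\}$, which has probability $3/32$, we have $Z_{w,j}-Z_{w',j'}\ge1/8$. So for any two distinct test tasks,

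$$\mathbb E(Z_{w,j}-Z_{w',j'})^2\ge cN^{-2}.\tag{9}$$

**Finitely many roots.** Inequality (8) for $N_1$ and inequality (9) for $N_2$ involve finitely many moments of continuous functions of $\omega$. By Carathéodory's theorem, a finitely supported law has the same moments. Take its support as the roots, and give each root half of its probability under $\mu$. The remaining states can only increase Gram matrices and distances. $\square$

*Proof of Proposition 2.* Let $N=Kp$ and $h=8K^2p$. For $0\le j<N$, the function $\cos(2ju)$ is a polynomial $T_j$ of degree $j$ in $\tau=\sin^2u$. Expanding it in the Bernstein basis gives coefficients $f_j(b)$ with $\mathbb Ef_j(B)=T_j(\tau)$ for $B\sim\mathrm{Bin}(h,\tau)$.

We claim that $|f_j(b)|\le4^p$. For $b\in\{0,h\}$, the coefficient is $\pm1$. Otherwise, set

$$\tau=b/h,\qquad\sigma^2=h\tau(1-\tau),\qquad z=1-\tau+\tau e^{\mathrm i\varphi},\qquad\tau'=\tau e^{\mathrm i\varphi}/z.$$

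Then $z^hT_j(\tau')=\mathbb E[f_j(B)e^{\mathrm iB\varphi}]$ wherever $z\ne0$.

Write $\tau'=\sin^2u'$ and $y=2|\operatorname{Im}u'|$. By (7), $\cosh y=|\tau'|+|1-\tau'|=1/|z|$. Also $|T_j(\tau')|\le e^{jy}$. Since $\log\cosh y\ge\min(y,y^2)/4$ and $j\le h/8$,

$$|z|^{h/2}|T_j(\tau')|\le\exp\Big(jy-\frac h8\min(y,y^2)\Big)\le e^{2j^2/h}\le e^{p/4}.$$

For $|\varphi|\le\pi$, the identity $|z|^2=1-4\tau(1-\tau)\sin^2(\varphi/2)$ gives $|z|^{h/2}\le e^{-\sigma^2\varphi^2/\pi^2}$. Extracting the $b$-th Fourier coefficient yields

$$\Pr(B=b)\,|f_j(b)|\le e^{p/4}\frac{\sqrt\pi}{2\sigma}.$$

The standard Stirling bound $\Pr(B=b)\ge1/(\sqrt8\,\sigma)$ now gives $|f_j(b)|\le\sqrt{2\pi}\,e^{p/4}\le4^p$, as claimed.

Take equally weighted roots $j\in\{0,\dots,N-1\}^d$. Root $j$ starts a counter with payoff $\prod_i4^{-p}f_{j_i}(B_i)$. Its value is $\gamma^h4^{-pd}\prod_i\cos(2j_iu_i)$, where $\gamma^h\ge4^{-8p}$.

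Choose the $N^d$ tasks with $2u_i\in\{\pi(l+\frac12)/N:0\le l<N\}$. The square matrix $(\cos(j\pi(l+\frac12)/N))_{j,l}$ has orthogonal rows of squared norm at least $N/2$. The Gram matrix of these tasks is therefore at least $2^{-d-1}4^{-2(8+d)p}I$. $\square$

### A.4 PROOF OF THEOREM 3

For $\lambda\ge1/2$, we have $1-\lambda\le\log(1/\lambda)\le2(1-\lambda)$. Also $K\ge\sqrt H/2$.

**Upper bounds.** For (b), let $W_j$ be the sum of the subspaces of Lemma 3 for $\delta=2^{-1},\dots,2^{-j}$. Lemma 1(iii) gives $R(\varepsilon)\le CH^{d/2}\varepsilon^{-2d/3}$. For (c), the nested subspaces of Lemma 3 give $R(\varepsilon)\le CH^{d/2}\log^{d+1}(1/\varepsilon)$. In both cases, apply Theorem 2 with $\varepsilon/2$ and $\eta=1/8$.

For (a), recall that $Q_v^*$ is 2-Lipschitz on a cube of side $\pi\sqrt H/2$. Take a grid of mesh at most $\varepsilon/(4\sqrt d)$, with at most $CH^{d/2}\varepsilon^{-d}$ points, and traverse it through neighboring points. Fit the first point to accuracy $\varepsilon/2$, using at most $C\log(1/\varepsilon)/(1-\lambda)$ regressors. Each move raises the error to at most $\varepsilon$, and by (1), $C/(1-\lambda)$ more regressors restore $\varepsilon/2$. Every $Q_\tau^*$ is within $\varepsilon/2$ of the value at some grid point, so the resulting cumulative ensemble is $\varepsilon$-accurate.

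**Lower bounds.** Padding preserves the number of actions and the form of a $d$-parameter family.

For (c), take $p=\lfloor c\log(1/\varepsilon)\rfloor\ge1$ in Proposition 2, with $c$ small enough that the Gram matrix is at least $\varepsilon I$. Lemma 1(ii) gives $R(\varepsilon)\ge\frac12(Kp)^d\log(1/\varepsilon)$, and Theorem 1 applies.

For (a) and (b), take $N_1=\lfloor c\varepsilon^{-2/3}\rfloor$ and $N_2=\lfloor c/\varepsilon\rfloor$ in Proposition 1. Choose $c$ so that the first set of tasks has Gram matrix at least $16\varepsilon^2I$ and the second has mutual distances at least $8\varepsilon$. For small $\varepsilon$, both integers are at least 2. Let the curriculum consist of both sets, and let $E$ be the span of their action-values. Apply Lemma 2 with $\kappa=1/4$ and with $m_0$ larger than both bounds below.

Lemma 1(ii) gives $R(\varepsilon)\ge(KN_1)^d\log4$. By (5), every $\varepsilon$-accurate weighted ensemble then has

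$$m\ge\frac{R(\varepsilon)-\log2}{\log(1/\lambda)}\ge\frac{(KN_1)^d\log2}{\log(1/\lambda)},$$

which proves (b).

Finally, consider an $\varepsilon$-accurate cumulative ensemble of size $m\le m_0$. Order the second set of tasks by the lengths of the partial sums that represent them. Let $y\in E$ be the difference between the action-values of two consecutive tasks. The $m'$ regressors between their partial sums span a space $V$ with $\operatorname{dist}(y,V)\le2\varepsilon\le\|y\|/4$.

Thus $\Pi_{V^\perp}|_E$ has an eigenvalue of at most $1/16$, and its other eigenvalues are at most 1. Lemma 2 gives $\lambda^{2m'}/4\le1/16$, that is, $m'\ge\log2/\log(1/\lambda)$. Summing over consecutive pairs yields

$$m\ge\frac{\big((KN_2)^d-1\big)\log2}{\log(1/\lambda)},$$

which proves (a). Both bounds persist when further tasks are inserted into the curriculum. $\square$
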